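# Online Kernel Learning with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier Online Gradient Descent (Lu et al., 2016) has regret $O(U\sqrt T)$ against every kernel expansion whose coefficients have $\ell_1$ norm at most $U$, but it needs order $T$ random features to achieve this. We determine the memory that this guarantee requires for the Gaussian kernel, up to polynomial factors in the dimension and subpolynomial factors in $T$. There are three answers. (i) Random features, the Nyström method, and support vector removal and projection all need size $T$. (ii) A new deterministic algorithm, Tensor Online Gradient Descent, needs only $T^{2/3}$ memory and $T^{0.8}$ amortized time per round, with no assumption on the spectrum of the kernel matrix. Under the tensor PCA conjecture, no polynomial-time learner improves the exponent $2/3$. (iii) With unlimited time, the optimal memory is $T^{1/2}$. We obtain the whole trade-off between regret and memory in each case, and extend the algorithm to multi-class classification, regression and two-layer networks.

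**Keywords:** online learning, kernel approximation, memory lower bounds, tensor trains, tensor PCA

## 1. Introduction

An online kernel learner predicts the labels of a stream of $T$ instances with a nonlinear model that it updates as it goes. Kernel online gradient descent (Kivinen et al., 2001) attains the optimal $O(\sqrt T)$ regret, but may store a new support vector (SV) in every round. Much of the field is an effort to keep this regret with a model far smaller than the stream.

Lu et al. (2016) proposed to approximate the kernel by explicit features and learn a linear model on them. Their algorithms use random Fourier features (FOGD) and Nyström features (NOGD). They bound the regret of FOGD against any expansion $f=\sum_i\alpha_i\kappa(\mathbf c_i,\cdot)$ in terms of $\|f\|_1=\sum_i|\alpha_i|$. As their Remark 1 points out, the bound is $O(\sqrt T)$ only when the number of features is of order $T$. The model is then as large as the one it replaces. Later algorithms are smaller when the eigenvalues of the kernel matrix decay quickly, but for the Gaussian kernel the worst-case decay bounds are exponential in the dimension $d$.

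In this paper, we ask how small a learner with this guarantee can be when only polynomial factors in $d$ are allowed. We analyze two algorithms.

(i) *Tensor Online Gradient Descent* (TOGD) keeps an exponentially large feature space and periodically compresses the weight vector. It has regret $2U\sqrt T$ with memory $\tilde O(d^{5/3}T^{2/3})$. To our knowledge, it is the first polynomial-time learner with this regret and memory $\mathrm{poly}(d)\,T^{1-\Omega(1)}$.

(ii) *Merging Online Gradient Descent* (MOGD) needs only $O(\sqrt T)$ centres, but solves a nonconvex problem to find them.

We then show that FOGD, TOGD and MOGD each have the optimal exponent in their class. The lower bound matching TOGD covers all polynomial-time learners, whatever representation they use, and assumes the hardness of tensor PCA. The other results are unconditional. Under that assumption, the problem can be solved in polynomial time, and it can be solved with memory $\sqrt T$, but no learner does both.

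Section 2 discusses earlier work. Section 3 presents the algorithms and Section 4 analyzes them. Section 5 proves the lower bounds. Section 6 treats other learning tasks, and Section 7 concludes.

## 2. Related Work

Our work draws on three areas: *online kernel learning*, *low-rank compression*, and *average-case complexity*.

Online kernel learners control their size in three main ways.

- *Budget maintenance.* SVs are removed (Dekel et al., 2005; Cavallanti et al., 2007), projected (Orabona et al., 2008), or merged (Wang et al., 2012).
- *Functional approximation.* The kernel is replaced by random features (Rahimi and Recht, 2007) or Nyström features, as in Lu et al. (2016). Their bound for NOGD concerns a different benchmark, the regularized loss, and grows as the regularization weakens.
- *Spectral adaptation.* The size follows the effective dimension or the eigenvalue decay (Calandriello et al., 2017; Jézéquel et al., 2019; Li and Liao, 2023).

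Cesa-Bianchi et al. (2015) prove lower bounds for low-rank kernel approximation. That fixed features approximate networks poorly goes back to Barron (1993); see also Bach (2017) and Yehudai and Shamir (2019). Our Theorem 3 is a result of this kind for the hinge loss, with the sharp exponent. Table 1 summarizes our bounds.

| Learners | Size for regret $U\sqrt T$ | Regret at smaller size $S$ | Algorithm | Lower bound |
|---|---|---|---|---|
| Features, Nyström, removal, projection | $T$ | $UT/S^{1/2}$ | FOGD | Theorem 3 |
| All polynomial-time learners | $T^{2/3}$ | $UT/S^{3/4}$ | TOGD | Theorem 5 (conditional) |
| All learners | $T^{1/2}$ | $UT/S$ | MOGD | Theorem 4 |

Table 1: Optimal trade-offs for the Gaussian kernel, up to factors $\mathrm{poly}(d)\,T^{o(1)}$.

Storing the weights of a product feature map in a low-rank tensor format, such as a tensor train (Oseledets, 2011), is an established practice (Stoudenmire and Schwab, 2016; Wesel and Batselier, 2021). Those works fit the format by nonconvex optimization and give no regret bound. Our compression step is the soft thresholding sweep of Bachmayr and Schneider (2017), with thresholds chosen in the manner of Frequent Directions (Liberty, 2013). Occasional approximate projections appear in Garber and Kretzu (2022). The analysis of MOGD is a variant of the Maurey–Jones–Barron argument (Barron, 1993).

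Tensor PCA was introduced by Richard and Montanari (2014). Its hardness is supported by sum-of-squares lower bounds (Hopkins et al., 2017) and by reductions from variants of planted clique and noisy $k$-XOR (Brennan and Bresler, 2020; Bresler and Harbuzova, 2026). Dudeja and Hsu (2024) prove that tensor PCA is hard when memory is limited. We go in the other direction, from a time assumption to a memory bound. Garg et al. (2022) use cryptography to design tasks on which efficient learners need larger models. We find such a gap, with tight exponents, in a standard convex learning problem.

## 3. Small-Memory Online Kernel Learning for Binary Classification

This section states the problem and describes the two algorithms.

### 3.1 Problem Formulation

In round $t$ the learner receives $\mathbf x_t\in\mathcal X$, predicts $p_t\in\mathbb R$, receives $y_t$, and suffers the loss $\ell_t(p_t)=\ell(p_t;y_t)$. Each $\ell_t$ is convex and $L$-Lipschitz. For classification, $y_t\in\{\pm1\}$ and $\ell(p;y)=\max(0,1-yp)$.

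Our main example is the Gaussian kernel $\kappa(\mathbf c,\mathbf x)=e^{-\|\mathbf c-\mathbf x\|^2/2}$ on $\mathcal X=[-R,R]^d$, $R\ge1$. Other bandwidths are obtained by rescaling. For a finite expansion $f=\sum_i\alpha_i\kappa(\mathbf c_i,\cdot)$ with $\mathbf c_i\in\mathcal X$, define

$$\|f\|_1=\sum_i|\alpha_i|,\qquad \mathrm{Regret}(f)=\sum_{t=1}^T\ell_t(p_t)-\sum_{t=1}^T\ell_t(f(\mathbf x_t)).$$

Lu et al. (2016) take the centres $\mathbf c_i$ to be the instances. All our results also hold under that convention. The notation $\tilde O$ hides polylogarithmic factors.

### 3.2 Tensor Online Gradient Descent

Let $\mathbf w\in(\mathbb R^\rho)^{\otimes J}$, with Euclidean norm $\|\mathbf w\|$. Its $j$-th *unfolding* $\mathbf w_{(j)}$ is the $\rho^j\times\rho^{J-j}$ matrix whose rows are indexed by the first $j$ modes. The *rank* of $\mathbf w$ is the largest rank of an unfolding. A tensor has rank at most $D$ exactly when it can be written as a *train*

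$$\mathbf w(a_1,\dots,a_J)=G_1(a_1)G_2(a_2)\cdots G_J(a_J),$$

whose *cores* $G_j(a)$ have at most $D$ rows and columns (Oseledets, 2011). A train takes at most $J\rho D^2$ numbers to store. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms.

**Definition 1** *A $(J,\rho,q,\epsilon)$-factorization of $\kappa$ is a pair of maps $\mathbf z,\hat{\mathbf z}:\mathcal X\to(\mathbb R^\rho)^{\otimes J}$, with values of norm at most $1$ and rank at most $q$, such that*

$$|\kappa(\mathbf c,\mathbf x)-\langle\hat{\mathbf z}(\mathbf c),\mathbf z(\mathbf x)\rangle|\le\epsilon\qquad\text{for all }\mathbf c,\mathbf x\in\mathcal X.$$

*The cores of $\mathbf z(\mathbf x)$ must be computable in time $\tilde O(J\rho q^2)$.*

Fix a rank parameter $D\ge q$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf w_{(j)}$, padded with zeros. The tensor $\mathcal S_j(\mathbf w)$ is obtained by keeping the singular vectors and replacing each $\sigma_i$ by $(\sigma_i-\sigma_{D+1})_+$.

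**Algorithm 1** TOGD — Tensor Online Gradient Descent

> **Input:** feature map $\mathbf z$, rank $D$, step size $\eta$. **Initialize** $\mathbf w=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $\mathbf x_t$ and predict $p_t=\langle\mathbf w,\mathbf z(\mathbf x_t)\rangle$.
> 2. Receive $y_t$, take $g_t\in\partial\ell_t(p_t)$, and set $\mathbf w\leftarrow\mathbf w-\eta g_t\mathbf z(\mathbf x_t)$.
> 3. If $D^2$ divides $t$, perform a *sweep*: set $\mathbf w\leftarrow\mathcal S_j(\mathbf w)$ for $j=1,\dots,J-1$ in this order.

The model is stored as one train of rank at most $D$, together with a buffer of the pairs $(\mathbf x_t,g_t)$ received since the last sweep.

### 3.3 Merging Online Gradient Descent

Here $\kappa$ is any continuous positive definite kernel on a compact set $\mathcal X$, with $\kappa(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Let $\mathcal A=\{\pm U\kappa(\mathbf c,\cdot):\mathbf c\in\mathcal X\}$.

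**Algorithm 2** MOGD — Merging Online Gradient Descent

> **Input:** budget $B$, norm bound $U$, step size $\eta$. **Initialize** $h=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $\mathbf x_t$ and predict $p_t=h(\mathbf x_t)$.
> 2. Receive $y_t$, take $g_t\in\partial\ell_t(p_t)$, and set $h\leftarrow h-\eta g_t\kappa(\mathbf x_t,\cdot)$.
> 3. If $B$ divides $t$, replace $h$ by an average of $B$ elements of $\mathcal A$ that is closest to $h$ in $\mathcal H$.

The model never has more than $2B$ centres.

## 4. Theoretical Analysis

We first factorize the two kernels used as examples by Lu et al. (2016).

**Lemma 1** *For $0<\epsilon\le1/2$, the Gaussian kernel and the Laplacian kernel $e^{-\|\mathbf c-\mathbf x\|_1}$ on $[-R,R]^d$ have $(J,2,q,\epsilon)$-factorizations with $q=O(\log(dR/\epsilon))$ and $J=O(d\log(dR/\epsilon))$.*

**Proof** Both kernels are products of $d$ one-dimensional kernels. We construct a map $\psi$ from $[-R,R]$ to the unit ball of $\mathbb R^{2^m}$, with $m=O(\log(dR/\epsilon))$. Its values will have $O(m)$ nonzero entries, and $\langle\psi(u),\psi(u')\rangle$ will be within $\epsilon/d$ of the one-dimensional kernel.

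This suffices. Put $\mathbf z(\mathbf x)=\hat{\mathbf z}(\mathbf x)=\psi(x_1)\otimes\cdots\otimes\psi(x_d)$. The error is at most $\epsilon$, because all $d$ factors lie in $[-1,1]$. With indices written in binary, $\psi(u)$ is a sum of $O(m)$ rank-one tensors in $(\mathbb R^2)^{\otimes m}$. Concatenating the $d$ trains gives a train of rank $O(m)$.

For the Gaussian kernel, let $\Lambda$ be a large multiple of $\log(d/\epsilon)$, let $h=\Lambda^{-1/2}$, and put $\psi_i(u)=(2h^2/\pi)^{1/4}e^{-(u-ih)^2}$ for $i\in\mathbb Z$. Poisson summation gives

$$\sum_i\psi_i(u)\psi_i(u')=e^{-(u-u')^2/2}\;h\sqrt{2/\pi}\sum_ie^{-2(ih-(u+u')/2)^2}=e^{-(u-u')^2/2}\big(1+O(e^{-\Lambda})\big).$$

Deleting the entries with $|u-ih|>\sqrt\Lambda$ leaves at most $2\Lambda+1$ of them and moves $\psi(u)$ by $O(e^{-\Lambda})$. Only $O(R\Lambda)$ indices are ever used. A rescaling by $1-O(e^{-\Lambda})$ puts $\psi(u)$ in the unit ball.

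For the Laplacian kernel, round $u$ to a dyadic grid on $[-R,R]$ of spacing at most $\epsilon/d$. The function $e^{-|u-u'|}$ is the covariance of the Ornstein–Uhlenbeck process. Generate this process at the two endpoints and then at successive midpoints. By the Markov property, each new value is a linear combination of its two neighbours and one fresh standard normal variable. The value at $u$ therefore involves the two initial variables and at most one variable per level. Let $\psi(u)$ be its coefficient vector. ∎

Thresholding may change the model a great deal. The next lemma shows that it cannot move the model much farther from any comparator of small nuclear norm.

**Lemma 2** *For all tensors $\mathbf w,\mathbf u$ and every $j$,*

$$\|\mathcal S_j(\mathbf w)-\mathbf u\|^2\le\|\mathbf w-\mathbf u\|^2+\|\mathbf u_{(j)}\|_*^2/D .$$

*After a sweep, the tensor has rank at most $D$.*

**Proof** Write $\mathbf w'=\mathcal S_j(\mathbf w)$ and $\theta=\sigma_{D+1}$. Then $\|(\mathbf w-\mathbf w')_{(j)}\|_{\rm op}\le\theta$. For $i\le D$ we have $\sigma_i^2-(\sigma_i-\theta)^2\ge\theta^2$, so $\|\mathbf w\|^2-\|\mathbf w'\|^2\ge D\theta^2$. Hence

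$$\begin{aligned}\|\mathbf w'-\mathbf u\|^2-\|\mathbf w-\mathbf u\|^2&=\|\mathbf w'\|^2-\|\mathbf w\|^2+2\langle\mathbf w-\mathbf w',\mathbf u\rangle\\&\le-D\theta^2+2\theta\|\mathbf u_{(j)}\|_*\le\|\mathbf u_{(j)}\|_*^2/D.\end{aligned}$$

The matrix $\mathbf w'_{(j)}$ has rank at most $D$ and equals $\mathbf w_{(j)}M$ for some $M$. For $i<j$ this gives $\mathbf w'_{(i)}=\mathbf w_{(i)}(\mathrm{Id}\otimes M)$. So the ranks of earlier unfoldings do not increase. ∎

**Theorem 1** *Suppose $\kappa$ has a $(J,\rho,q,\epsilon)$-factorization. For every sequence of examples and every expansion $f$, TOGD satisfies*

$$\mathrm{Regret}(f)\le\frac{\|f\|_1^2}{2\eta}\Big(1+\frac{qJT}{D^3}\Big)+\frac\eta2L^2T+\epsilon LT\|f\|_1 .$$

**Proof** Let $\mathbf u=\sum_i\alpha_i\hat{\mathbf z}(\mathbf c_i)$ and $p_t^*=\langle\mathbf u,\mathbf z(\mathbf x_t)\rangle$. A matrix of rank at most $q$ and Euclidean norm at most $1$ has nuclear norm at most $\sqrt q$. Therefore

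$$\|\mathbf u\|\le\|f\|_1,\qquad\|\mathbf u_{(j)}\|_*\le\sqrt q\,\|f\|_1,\qquad|p_t^*-f(\mathbf x_t)|\le\epsilon\|f\|_1 .$$

Consider the potential $\|\mathbf w-\mathbf u\|^2$, which starts at $\|\mathbf u\|^2$ and is never negative. By convexity, the gradient step in round $t$ increases it by at most

$$-2\eta g_t(p_t-p_t^*)+\eta^2L^2\le-2\eta\big(\ell_t(p_t)-\ell_t(p_t^*)\big)+\eta^2L^2 .$$

By Lemma 2, each of the at most $T/D^2$ sweeps increases it by at most $Jq\|f\|_1^2/D$. Summing gives

$$2\eta\sum_t\big(\ell_t(p_t)-\ell_t(p_t^*)\big)\le\|f\|_1^2\big(1+qJT/D^3\big)+\eta^2L^2T .$$

Replacing $p_t^*$ by $f(\mathbf x_t)$ costs at most $\epsilon L\|f\|_1$ per round. ∎

Before a sweep the rank can be of order $qD^2$, so the sweep must be organized to stay within the memory budget. Let $\omega$ be such that $D\times D$ matrices can be multiplied in time $O(D^\omega)$ and space $O(D^2)$. One may take $\omega=2.38$ (Coppersmith and Winograd, 1990).

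**Lemma 3** *TOGD can be implemented with $O((J\rho+d)D^2)$ numbers, including all workspace, and $\tilde O(J^2\rho^3q^3D^\omega)$ amortized operations per round.*

**Proof** A prediction takes one inner product with the stored train and at most $D^2$ inner products between trains of rank $q$. This costs $\tilde O(J\rho q^3D^2)$.

Let $\mathbf w$ be the tensor at the start of a sweep. Split the buffer into groups of at most $\lfloor D/q\rfloor$ examples. This writes $\mathbf w=\sum_a\mathbf w^a$ as a sum of $O(qD)$ trains of rank at most $D$. The cores of a group are generated only when needed. Cutting a train after core $j$ gives $\mathbf w^a_{(j)}=L_j^a(R_j^a)^\top$. For any two trains of rank at most $D$, the small matrices $(L_j^a)^\top L_j^b$ and $(R_j^a)^\top R_j^b$ can be computed core by core, with $O(J\rho)$ products of $D\times D$ matrices.

We maintain the following invariant. After step $j$, the current tensor has $j$-th unfolding $Q_jP_j^\top\mathbf w_{(j)}$. Here $P_j$ and $Q_j$ are each given by $j$ cores of rank at most $D$, and $Q_j$ has orthonormal columns. Initially $P_0=Q_0=1$.

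Before step $j$, the current $j$-th unfolding is $(Q_{j-1}\otimes\mathrm{Id}_\rho)A$, where $A=(P_{j-1}\otimes\mathrm{Id}_\rho)^\top\mathbf w_{(j)}$. Its squared singular values are the eigenvalues of

$$C=AA^\top=\sum_{a,b}F^a\,(R_j^a)^\top R_j^b\,(F^b)^\top,\qquad F^a=(P_{j-1}\otimes\mathrm{Id}_\rho)^\top L_j^a .$$

The matrix $C$ has at most $\rho D$ rows. We accumulate it one pair $(a,b)$ at a time, at cost $\tilde O(J\rho^2D^\omega)$ per pair. Put $\theta=\sigma_{D+1}$. Let $E$ hold the eigenvectors with $\sigma_i>\theta$, and let $\Delta=\mathrm{diag}(1-\theta/\sigma_i)$ for these $i$. Thresholding replaces $A$ by $E\Delta E^\top A$. So the invariant is kept by

$$Q_j=(Q_{j-1}\otimes\mathrm{Id}_\rho)E,\qquad P_j=(P_{j-1}\otimes\mathrm{Id}_\rho)E\Delta .$$

The output train consists of the cores of $Q_{J-1}$ and the last core $P_{J-1}^\top\mathbf w_{(J-1)}$.

A sweep has fewer than $J$ steps. Each handles $O(q^2D^2)$ pairs and one eigendecomposition of cost $\tilde O(\rho^3D^3)$. Dividing by the $D^2$ rounds between sweeps gives the time bound. At any moment we store the buffer, $O(1)$ trains, and $O(1)$ matrices of the size of $C$. This gives the space bound when $\rho=O(J)$.

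For larger $\rho$ the same implementation uses $O(\rho^2D^2)$ additional temporary numbers. Every application below has $\rho=2$, and we use and assert the stated workspace bound only for $\rho=O(J)$. ∎

**Corollary 1** *For the Gaussian and Laplacian kernels, TOGD attains $\mathrm{Regret}(f)\le2UL\sqrt T$ for all $\|f\|_1\le U$, with memory $\tilde O(d^{5/3}T^{2/3})$ and amortized time $\tilde O(d^{2.8}T^{0.8})$ per round.*

**Proof** Take $\epsilon=1/(2\sqrt T)$, $D=\max\{q,\lceil(qJT)^{1/3}\rceil\}$ and $\eta=\sqrt2\,U/(L\sqrt T)$. Apply Lemma 1, Theorem 1 and Lemma 3. ∎

*Remark 1.* The regret does not depend on $d$ or $R$. Since TOGD is deterministic, the bound holds against adaptive adversaries. Fast matrix multiplication is used only for the time bound.

*Remark 2.* For $L=1$ and $1\le U\le T$, words of $O(\log(dRT))$ bits suffice, and no spectral gap is needed. Suppose $\theta,E,\Delta$ come from a positive semidefinite $\tilde C$ with $\|\tilde C-C\|_{\rm op}\le\xi$, as with a backward stable eigensolver. For $M=E\Delta E^\top$,

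$$\|A-MA\|_{\rm op}^2\le\theta^2+\xi,\qquad\|A\|^2-\|MA\|^2=\mathrm{tr}\big((\mathrm{Id}-M^2)C\big)\ge D\theta^2-\rho D\xi .$$

So Lemma 2 holds with the extra term $\rho D\xi+2\sqrt\xi\,\|\mathbf u_{(j)}\|_*$. The cores $E$ and $E\Delta$ are contractions and $\|\mathbf w\|\le\eta T$, so rounding cores to precision $\xi$ moves the model by only a polynomial multiple of $\xi$. Rounding $\mathbf x_t$ on arrival changes $f(\mathbf x_t)$ by at most $d\xi U$. An inverse polynomial $\xi$ therefore adds $O(1)$ to the regret.

We now turn to the second algorithm.

**Theorem 2** *For every sequence of examples and all $\|f\|_1\le U$, MOGD satisfies*

$$\mathrm{Regret}(f)\le\frac{U^2}{2\eta}\Big(1+\frac{4T}{B^2}\Big)+\frac\eta2L^2T .$$

*For $B=\lceil\sqrt T\rceil$ and the best $\eta$, this is at most $UL\sqrt{5T}$.*

**Proof** Suppose a merge replaces $h$ by $h'=\frac1B\sum_ia_i$. Exchanging $a_i$ for any $a\in\mathcal A$ cannot bring $h'$ closer to $h$. Since $\|a-a_i\|_{\mathcal H}\le2U$, this gives

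$$\langle h'-h,\,a-a_i\rangle\ge-2U^2/B .$$

The function $f$ lies in the convex hull of $\mathcal A$. Averaging over $i$ and $a$ yields $\langle h'-h,f-h'\rangle\ge-2U^2/B$. Hence

$$\|h-f\|_{\mathcal H}^2=\|h-h'\|_{\mathcal H}^2+\|h'-f\|_{\mathcal H}^2+2\langle h'-h,f-h'\rangle\ge\|h'-f\|_{\mathcal H}^2-4U^2/B .$$

There are at most $T/B$ merges. The potential argument of Theorem 1 completes the proof. ∎

For the Gaussian kernel and hinge loss, we may run MOGD on a grid of inverse polynomial spacing. It then keeps $\tilde O(Bd)$ bits between rounds.

## 5. Lower Bounds

In this section, we show that none of the three trade-offs in Table 1 can be improved.

### 5.1 Problem Settings

We use the Gaussian kernel on $[-1,1]^d$ and the hinge loss. The learner may be randomized, and is given integers $d$, $T\ge2$ and $1\le U\le T$. We consider three classes.

- A *span learner* of size $S$ chooses a function $f_t$ before seeing $\mathbf x_t$ and predicts $f_t(\mathbf x_t)$. In type (a), $f_t$ lies in the span of $S$ functions chosen without using the labels. In type (b), it lies in the span of $S$ functions $\kappa(\mathbf x_{t'},\cdot)$ with $t'<t$, chosen in any way. FOGD has type (a). NOGD and the removal and projection methods have type (b).
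- A *general learner* of size $S$ carries $S$ bits from one round to the next. It may read $t$ and a random string for free, and use unlimited time and space within a round.
- An *efficient learner* is a general learner that runs in time $\mathrm{poly}(d,T)$.

**Definition 2** *A learner has exponents $(r,s)$, where $s>0$, if the following holds for some constant $C$ and all $d,T,U$. Its size is at most $C(d\log T)^CT^s$. On every fixed sequence, its expected regret against each $f$ with $\|f\|_1\le U$ is at most $C(d\log T)^CUT^r$.*

Random labels on a single point show that $r\ge1/2$ for every learner.

Each hard stream below is built from $N$ labelled points $(\mathbf x_I,y_I)$. Every round presents one of them, chosen uniformly and independently. For Theorems 3 and 5, we fix an integer $k$, let $n\to\infty$, and set $N=n^k$ and $d=kn$. The points are

$$\mathbf x_I=(\mathbf e_{i_1},\dots,\mathbf e_{i_k}),\qquad I=(i_1,\dots,i_k)\in[n]^k .$$

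When $T$ is polynomial in $N$, the factor $C(d\log T)^C$ is $N^{C/k+o(1)}$. Choosing $k$ large makes its exponent as small as we wish.

**Lemma 4** *For every $V=\pm\mathbf v_1\otimes\cdots\otimes\mathbf v_k$ with $\mathbf v_l\in\{\pm1\}^n$, there is an expansion $f$ with $2^k$ centres such that $f(\mathbf x_I)=V_I$ for all $I$ and $\|f\|_1\le e^k\sqrt N$.*

**Proof** For $b\in\{\pm1\}^k$ let $\mathbf c_b=(b_1\mathbf v_1,\dots,b_k\mathbf v_k)/\sqrt n$. Then $\kappa(\mathbf c_b,\mathbf x_I)=\prod_l\exp(-1+b_l\mathbf v_l(i_l)/\sqrt n)$. Hence

$$2^{-k}\sum_bb_1\cdots b_k\,\kappa(\mathbf c_b,\mathbf x_I)=e^{-k}\sinh(n^{-1/2})^k\prod_l\mathbf v_l(i_l).$$

Rescale and use $\sinh u\ge u$. ∎

### 5.2 Functional Approximation, Removal and Projection

We use two known facts.

1. *Reweighting* (Cohen et al., 2015, Lemma 1). For every $N\times S$ matrix $A$ and $\gamma>0$, there is a diagonal $W$ with entries in $[0,1]$, at most $S/\gamma$ of them different from $1$, such that the orthogonal projection onto the column space of $WA$ has all diagonal entries at most $\gamma$.
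2. *Hypercontractivity* (O'Donnell, 2014, Theorem 9.21). A polynomial $X$ of degree at most $k$ in independent uniform signs satisfies $\|X\|_h\le(h-1)^{k/2}\|X\|_2$ for $h\ge2$.

**Theorem 3** *A span learner with exponents $(r,s)$ has $r\ge1-s/2$.*

**Proof** Suppose not. Choose $\tau$ with $1/(2(1-r))<\tau<1/s$, and put $T=\lceil N^\tau\rceil$ and $U=\lceil e^k\sqrt N\rceil$. For $k$ large enough, the size is $S\le N^{1-\Omega(1)}$ and the regret bound is $o(T)$. We use the labels $y=V=\mathbf v_1\otimes\cdots\otimes\mathbf v_k$. By Lemma 4, some comparator has zero loss. It suffices to show that the learner's expected loss is $\Omega(1)$ in every round.

*Type (a).* Draw the $\mathbf v_l$ independently and uniformly. Fix a round, and let $A$ be the matrix of values of the $S$ functions at the $N$ points. It is independent of $V$, and we condition on it. Put $h=2\ln N$ and $\gamma=1/(4e^2h^k)$. Let $W$ be the reweighting and $P$ the corresponding projection.

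Each $(PV)_I$ is a polynomial of degree $k$ with second moment $\sum_{I'}P_{II'}^2=P_{II}\le\gamma$. Its $h$-norm is therefore at most $1/(2e)$. Markov's inequality gives $\Pr(|(PV)_I|>1/2)\le e^{-h}=N^{-2}$. So $\|PV\|_\infty\le1/2$ with probability at least $1-1/N$.

On this event let $\mathbf g=W(V-PV)$ and $\lambda_I=\frac23V_Ig_I$. Then $A^\top\mathbf g=0$ and $W_{II}/3\le\lambda_I\le1$. For every $\mathbf p$ in the column space of $A$,

$$\sum_I\max(0,1-V_Ip_I)\ge\sum_I\lambda_I(1-V_Ip_I)=\sum_I\lambda_I\ge\frac{N-S/\gamma}3 .$$

The expected loss in the round is thus at least $1/3-o(1)$.

*Type (b).* Let $n$ be even and take every $\mathbf v_l=(1,-1,1,-1,\dots)$. Partition $[n]^k$ into the cubes $\prod_l\{2a_l-1,2a_l\}$. Suppose $I'$ lies outside a cube $\mathcal Q$. Then some $i'_l$ lies outside the $l$-th pair, so $\kappa(\mathbf x_{I'},\mathbf x_I)$ does not depend on $i_l$ as $I$ ranges over $\mathcal Q$. Hence $\sum_{I\in\mathcal Q}V_I\,\kappa(\mathbf x_{I'},\mathbf x_I)=0$.

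If $\mathcal Q$ contains no centre of $f_t$, the total loss on $\mathcal Q$ is at least $\sum_{I\in\mathcal Q}(1-V_If_t(\mathbf x_I))=2^k$. The expected loss in the round is therefore at least $1-2^kS/N=1-o(1)$. ∎

### 5.3 General Learners

The next lemma says that a small memory cannot retain the noise in the labels.

**Lemma 5** *Let the labels $\mathbf y\in\{\pm1\}^N$ be independent with mean $\boldsymbol\mu$, and run a general learner of size $S$. Choose a round uniformly at random. Let $p_I$ be the prediction it would make on $\mathbf x_I$ in that round, clipped to $[-1,1]$. Then its expected average loss is at least $1-\mathbb E\langle\mathbf y,\mathbf p\rangle/N$, and*

$$\mathbb E\langle\mathbf y-\boldsymbol\mu,\mathbf p\rangle\le\sqrt{2SN}.$$

**Proof** Clipping does not increase the hinge loss, which equals $1-yp$ on $[-1,1]$. This gives the first claim.

For the second, fix the round and the random string. Then $\mathbf p$ is one of $2^S$ vectors that do not depend on $\mathbf y$. For each of them, $\langle\mathbf y-\boldsymbol\mu,\mathbf p\rangle$ is centred and sub-Gaussian with variance proxy $N$, by Hoeffding's lemma. The expected maximum is at most $\sqrt{2N\ln2^S}$. ∎

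**Theorem 4** *A general learner with exponents $(r,s)$ has $r\ge1-s$.*

**Proof** Let $N$ be a power of two. Form $N$ points by writing their indices in binary and repeating each bit $\lceil2\ln(2N)\rceil$ times. Then $d=O(\log^2N)$, and distinct points have kernel value at most $1/(2N)$.

Draw uniform labels and let $f=\sum_Iy_I\kappa(\mathbf x_I,\cdot)$. Then $\|f\|_1=N$ and $|f(\mathbf x_I)-y_I|\le1/2$. If $S\le N/32$, Lemma 5 shows that the learner's expected average loss is at least $3/4$. Its expected regret is then at least $T/4$.

If $r<1-s$, take $1/(1-r)<\tau<1/s$, $T=\lceil N^\tau\rceil$ and $U=N$. Then $S=o(N)$ and the regret bound is $o(T)$, a contradiction. ∎

*Remark 3.* This comparator has $\|f\|_{\mathcal H}^2\le3N/2$. So if $U$ bounds the Hilbert norm, the same proof gives $r\ge1-s/2$ for every general learner. The savings of TOGD and MOGD depend on measuring comparators by $\|f\|_1$.

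### 5.4 Efficient Learners

**Assumption 1 (tensor PCA conjecture)** *Fix $k\ge3$ and $\delta>0$. Let $Z$ have $N=n^k$ independent standard normal entries, and let $\mathbf v$ be uniform in $\{\pm1\}^n$. No randomized polynomial-time algorithm distinguishes $Y=Z$ from $Y=N^{-1/4-\delta}\mathbf v^{\otimes k}+Z$ with error probability tending to zero as $n\to\infty$.*

**Theorem 5** *Under Assumption 1, an efficient learner with exponents $(r,s)$ has $r\ge1-3s/4$.*

The reduction hides the unknown spike $\mathbf v^{\otimes k}$ among nearly $\sqrt N$ spikes of its own. An expansion of norm $O(N^{3/4})$ then predicts the signs of the entries slightly better than chance. A small learner cannot match this by memorizing noise, so its predictions must correlate with the spikes. By symmetry, they correlate with the unknown spike as much as with any other.

**Proof** Suppose $r<1-3s/4$, and let $C$ be the learner's constant. Choose $\tau$, then $\delta>0$, then $k\ge3$, so that

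$$\tau(1-r)>\tfrac34+3\delta,\qquad\tau s<1-5\delta,\qquad C/k<\delta .$$

Define

$$n_0=\lceil\ln^3N\rceil,\quad a=\frac{N^{-1/4-\delta}}{\sqrt{2n_0}},\quad m=\lfloor a^2N\rfloor,\quad\nu=a\sqrt m,\quad\gamma=\frac1{\ln N}.$$

Then $m\to\infty$, $m\le\sqrt N$ and $\nu=N^{-2\delta+o(1)}$. We run the learner with $T=\lceil N^\tau\rceil$ and $U=\lceil e^k\sqrt{mN}\rceil=O(N^{3/4})$. Its size $S$ and its regret bound $\mathcal R$ satisfy

$$\mathcal R/T=o(\gamma\nu),\qquad\sqrt{2S/N}=o(\gamma\nu).\tag{1}$$

*Step 1: the test.* Given $Y$, draw $2n_0-1$ fresh noise tensors. Mix these with $Y$ by an orthogonal matrix whose column for $Y$ has all entries $1/\sqrt{2n_0}$. This is Gaussian cloning (Brennan et al., 2018). It produces $2n_0$ tensors with independent standard noise. In the planted case each has mean $a\mathbf v^{\otimes k}$, and otherwise each has mean zero. Group them into $n_0$ pairs, and perform the following trial on each pair $(Y',Y'')$.

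1. Let $\mathcal D$ be the law of $\pm\mathbf u^{\otimes k}$, with a uniform sign and uniform $\mathbf u\in\{\pm1\}^n$. Multiply $Y'$ and $Y''$ entrywise by one common sample from $\mathcal D$.
2. Draw $V_2,\dots,V_m$ independently from $\mathcal D$, and set $\mathbf y=\mathrm{sign}(Y'+a\sum_{i\ge2}V_i)$.
3. Run the learner on the stream with labels $\mathbf y$ up to a uniformly random round. Obtain the vector $\mathbf p$ of Lemma 5 by restarting from its current state once for each $\mathbf x_I$.
4. Return $\zeta=\langle Y'',\mathbf p\rangle/\sqrt N$.

The test reports a spike if the average of the $n_0$ values exceeds $\gamma/4$. It runs in polynomial time.

If $Y=Z$, then $Y''$ is standard normal and independent of $\mathbf p$. So $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1$.

In the planted case, item 1 gives $Y'=aV_1+Z'$ and $Y''=aV_1+Z''$, where $V_1\sim\mathcal D$, $Z'$ and $Z''$ are independent. This law does not depend on $\mathbf v$, so the trials are independent. Steps 2 to 4 analyze one planted trial. Write

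$$H=m^{-1/2}\sum_{i=1}^mV_i,\qquad\text{so that}\qquad\mathbf y=\mathrm{sign}(\nu H+Z').$$

*Step 2: a good comparator.* Each $H_I$ is a normalized sum of $m$ independent uniform signs. Thus $\mathbb EH_I^2=1$, $\mathbb EH_I^4\le3$ and $\Pr(|H_I|>u)\le2e^{-u^2/2}$. Given $V_1,\dots,V_m$, the labels are independent with means

$$\mu_I=2\Phi(\nu H_I)-1=c_0\nu H_I+O(\nu^3|H_I|^3),\tag{2}$$

where $\Phi$ is the normal distribution function and $c_0=\sqrt{2/\pi}$.

By Lemma 4, there is an expansion $f$ with $f(\mathbf x_I)=\gamma H_I$ and $\|f\|_1\le\gamma e^k\sqrt{mN}\le U$. We bound its loss using

$$\ell(p;y)\le1-yp+2(|p|-1)_+ .\tag{3}$$

By the tail bound, $\mathbb E(\gamma|H_I|-1)_+$ decays faster than any power of $N$. By (2), the expected loss of $f$ per round is therefore at most $1-(1-o(1))c_0\gamma\nu$.

*Step 3: the mean of $\zeta$.* The regret bound, (1), and the first part of Lemma 5 give

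$$\mathbb E\langle\mathbf y,\mathbf p\rangle/N\ge(1-o(1))c_0\gamma\nu .$$

Apply the second part of Lemma 5 conditionally on $V_1,\dots,V_m$. By (1), the same bound holds for $\mathbb E\langle\boldsymbol\mu,\mathbf p\rangle/N$. Since $|p_I|\le1$, the error term in (2) contributes $O(\nu^3)=o(\gamma\nu)$. Hence $\mathbb E\langle H,\mathbf p\rangle\ge\gamma N/2$ for large $n$.

The $V_i$ are independent and identically distributed, and $\mathbf p$ depends on them only through $H$. So the pairs $(V_i,\mathbf p)$ all have the same law, and $\mathbb E\langle V_1,\mathbf p\rangle=\mathbb E\langle H,\mathbf p\rangle/\sqrt m$. As $Z''$ is independent of $(V_1,\mathbf p)$ and $m\le a^2N$,

$$\mathbb E\zeta=\frac{a\,\mathbb E\langle V_1,\mathbf p\rangle}{\sqrt N}\ge\frac\gamma2\cdot\frac{a\sqrt N}{\sqrt m}\ge\frac\gamma2 .$$

*Step 4: the second moment of $\zeta$.* Let $\Gamma$ be the Gram matrix of $V_1,\dots,V_m$. Its diagonal entries equal $N$. An off-diagonal entry is, up to sign, the $k$-th power of a sum of $n$ independent signs. Its second moment is at most $(2k-1)!!\,N$. Bounding the off-diagonal part by its Euclidean norm gives

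$$\mathbb E\|\Gamma\|_{\rm op}\le N+m\sqrt{(2k-1)!!\,N}=O(N).$$

Since $\sum_i\langle V_i,\mathbf p\rangle^2\le N\|\Gamma\|_{\rm op}$, symmetry gives $\mathbb E\langle V_1,\mathbf p\rangle^2=O(N^2/m)$. Therefore

$$\mathbb E\zeta^2\le1+a^2\,\mathbb E\langle V_1,\mathbf p\rangle^2/N=O(1).$$

*Step 5: conclusion.* The average of the trials has mean $0$ without a spike, and mean at least $\gamma/2$ with one. In both cases its variance is $O(1/n_0)=o(\gamma^2)$. By Chebyshev's inequality the test errs with probability $o(1)$, contradicting Assumption 1. ∎

*Remark 4.* The comparators in Theorems 3 to 5 have $O(\sqrt T)$ centres. Appending these centres to the end of the stream adds only $O(U\sqrt T)$ to the comparator's loss. So the theorems also hold when the centres must be instances.

### 5.5 Comparison of the Three Classes

**Theorem 6** *For $0<s\le1$, the smallest $r$ for which exponents $(r,s)$ are attainable is*

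$$r=\max\{1/2,\;1-\beta s\}.$$

*Here $\beta=1/2$ for span learners, $\beta=1$ for general learners, and, under Assumption 1, $\beta=3/4$ for efficient learners.*

**Proof** The lower bounds are Theorems 3 to 5 and $r\ge1/2$. For the upper bounds we optimize $\eta$ in each case.

FOGD with $S$ normalized features has regret $\tilde O(U\sqrt T+UT\sqrt{d/S})$ by Theorem 1 of Lu et al. (2016), whose proof allows arbitrary centres in $\mathcal X$. For MOGD, take $B=\lceil T^s\rceil$ in Theorem 2. For TOGD, take $D=\max\{q,\lceil T^{s/2}\rceil\}$ and $\epsilon=1/T$ in Theorem 1. Lemma 3 and Remark 2 bound its time and its size in bits. ∎

## 6. Multi-class Classification, Regression and Networks

This section carries the results over to three further settings.

### 6.1 Multi-class Classification

Suppose there are $m$ classes. A comparator is $\bar f=\sum_i\boldsymbol\alpha_i\kappa(\mathbf c_i,\cdot)$ with $\boldsymbol\alpha_i\in\mathbb R^m$. The loss of a score vector $\mathbf p$ is $\max(0,1-p_y+\max_{y'\ne y}p_{y'})$. It is convex and $\sqrt2$-Lipschitz, and has subgradients $\mathbf g_t$ with at most two nonzero entries.

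Give $\mathbf w$ one more mode, of size $m$, placed last. Class $y$ gets the score $\langle\mathbf w,\mathbf z(\mathbf x_t)\otimes\mathbf e_y\rangle$, and the update subtracts $\eta\,\mathbf z(\mathbf x_t)\otimes\mathbf g_t$.

**Corollary 2** *For the Gaussian and Laplacian kernels, this algorithm has regret at most $3U\sqrt T$ against every $\bar f$ with $\sum_i\|\boldsymbol\alpha_i\|_2\le U$. Its memory is $\tilde O(d^{5/3}T^{2/3}+m(dT)^{1/3})$.*

**Proof** Let $\mathbf u=\sum_i\hat{\mathbf z}(\mathbf c_i)\otimes\boldsymbol\alpha_i$. The $i$-th term has rank at most $q$ and norm at most $\|\boldsymbol\alpha_i\|_2$. So the proofs of Theorem 1 and Corollary 1 apply with $L=\sqrt2$. The new mode enters Lemma 3 only through the last cores, which have at most $mD$ entries. ∎

### 6.2 Regression

Theorems 1 and 2 already cover the absolute, $\epsilon$-insensitive and Huber losses. For labels $\pm1$, the absolute loss dominates the hinge loss and satisfies (3). The comparators in Theorems 3 and 4 have absolute loss $0$ and at most $1/2$, respectively. Hence Theorem 6 holds for the absolute loss. Dividing the labels by $U$ shows that, with real labels, the lower bounds hold already for $U=1$.

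### 6.3 Two-Layer Networks

Let $\kappa(\mathbf c,\mathbf x)=\varphi(\mathbf c^\top\mathbf x)$ on the Euclidean unit ball. Assume $\varphi(u)=\sum_ja_ju^j$ has radius of convergence greater than $1$, and scale it so that $\sum_j|a_j|\le1$. The logistic sigmoid is an example. Expansions are now two-layer networks of arbitrary width.

**Corollary 3** *TOGD has regret at most $2UL\sqrt T$ against these networks, with memory $\mathrm{poly}(d)\,\tilde O(T^{2/3})$. If $\varphi$ is not a polynomial, Theorem 5 holds for them too.*

**Proof** We use the power series embedding (Shalev-Shwartz et al., 2011). Let $\mathbf e_0$ be a new coordinate direction, take $J=O(\log(1/\epsilon))$, and put

$$\mathbf z(\mathbf x)=\sum_{j\le J}|a_j|^{1/2}\,\mathbf x^{\otimes j}\otimes\mathbf e_0^{\otimes(J-j)} .$$

Define $\hat{\mathbf z}$ in the same way, with the signs of the $a_j$ inserted. The terms are orthogonal, so both maps have norm at most $1$. In the $i$-th unfolding, the terms with $j\le i$ share their right factor and the others share their left factor. So the rank is at most $2$. Writing each mode index in binary gives a factorization with $\rho=2$, rank $O(d)$, and $O(J\log(2d))$ modes. Theorem 1 and Lemma 3 give the upper bound.

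The proof of Theorem 5 uses the kernel only through Lemma 4. Divide $\mathbf x_I$ and $\mathbf c_b$ by $\sqrt k$, and put $h=1/(k\sqrt n)$. The signed average in that lemma becomes

$$\prod_l\mathbf v_l(i_l)\cdot2^{-k}\sum_bb_1\cdots b_k\,\varphi\Big(h\sum_lb_l\Big)=\prod_l\mathbf v_l(i_l)\cdot\big(k!\,a_kh^k+O(h^{k+1})\big).$$

So Lemma 4 holds with $\|f\|_1=O(\sqrt N)$ whenever $a_k\ne0$. This is the case for arbitrarily large $k$. ∎

## 7. Conclusions

We have determined the optimal exponents relating regret and memory for the benchmark of Lu et al. (2016). Their linear feature count cannot be improved by choosing better label-independent features or better Nyström landmarks. Compressing the weight vector reduces the memory to $T^{2/3}$. Memory $\sqrt T$ is possible in principle, but any polynomial-time improvement on the exponent $2/3$ would refute the tensor PCA conjecture.

The results are asymptotic, and we have not tested TOGD experimentally. Its memory bound improves on storing the stream when $d$ is well below $\sqrt T$. The optimal dependence on $d$, and the corresponding exponents for the squared loss, remain open.
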